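# On the Dynamics of Training Attention Models without Frozen Words

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Mao and Nayak (2021) showed that a simple attention model learns to attend to the word that determines a sentence's topic. Their convergence theorem holds the classifier, the query and all non-topic words fixed, and they anticipated that it extends to trainable and nonlinear classifiers. In this paper, we analyze the exact gradient flow on a finite training set, with every embedding and key trained and the query fixed or trained. When non-topic words are rare, we prove that attention converges to the topic words under any bias-free ReLU or leaky ReLU classifier whose loss passes a constant threshold early enough. We verify this condition for trainable linear classifiers and for families of deep linear and two-layer nonlinear ones. We also find the exact orders of convergence and the limiting growth rate of every score. These show that the known identity between score and embedding norm is accurate early in training but has the wrong exponent in the limit. Finally, we show that the anticipated extension is false for ReLU classifiers with biases.

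## 1 Introduction

An attention layer must learn which words to attend to while the representations of those words, and the classifier that reads them, are still changing. Lu et al. (2021) isolated this problem in a task where each sentence contains one topic word among many uninformative ones. They derived an identity between a topic word's score and its embedding norm, the "SEN relationship". From it they argued that a model with a fixed linear classifier ends up attending to the topic words.

Their analysis treats the non-topic words as constants. This cannot be exact: with a fixed query, the sum of all scores is conserved, so topic scores diverge only if other scores do too. Rarity alone does not justify the approximation, since training is infinitely long and the cross-entropy gradient may concentrate on a few sentences.

We remove this assumption, and we let the classifier and the query be trained. The main observation is that, once the sentences are classified with a margin, a non-topic embedding can move only if its score drops by a much larger amount. Scores drop only logarithmically in the norm of the model, so these embeddings stay small forever.

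Suppose $k-1$ classifier layers are trained and the query is fixed. We prove that the attention left on non-topic words at time $\tau$ has exact order $(\log\tau)^{-2/k}$. Training the query improves this by a factor $\log\log\tau$. The normalized scores converge to the solution of a quadratic program that depends only on which words co-occur. All proofs are in the appendices.

## 2 Related Works

Most convergence results for attention take the token vectors as given. Tarzanagh et al. (2023) relate attention training to a max-margin selection of tokens, and treat a jointly optimized linear head through the regularization path. Li et al. (2024) express a max-margin problem through graphs on the vocabulary, and Sheen et al. (2024) train separate key and query matrices. Vasudeva et al. (2024) prove global convergence with rates for normalized gradient descent, including a jointly trained linear decoder on Gaussian tokens. Yang et al. (2024) train attention together with a linear layer on a word co-occurrence task. Tian et al. (2024) derive invariants linking attention to the following layer. Vashisht and Ramaswamy (2026) reduce a symmetric population flow to two scalars and obtain growth rates before attention saturates.

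Besides Lu et al. (2021), the two closest works do train the attended vectors. Wu et al. (2025) update the embeddings for one step and then train only the query. They use a fixed binary head, require irrelevant tokens to be exactly balanced between the classes, and assume that the query converges in direction. Varre et al. (2026) train values and scores jointly for all time and prove a one-hot limit. Their basic model corresponds to a single sentence, with the winner decided by the initialization. These models differ from ours in their parameterization. To our knowledge, no earlier result proves token selection on a finite sample with embeddings, keys, query and a nonlinear classifier all trained for all time.

Several of our tools are borrowed. Lemma 3 is a variant of the margin monotonicity of Lyu and Li (2020), and our loss and norm rates have the form they found for homogeneous networks. The comparison of a trajectory with a max-margin direction follows Ji and Telgarsky (2019). The conservation laws between layers appear in Arora et al. (2018) and Du et al. (2018). The use of full-rank layers with a leaky activation follows Nguyen and Mondelli (2020).

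## 3 Problem Setup

**Learning Task** There are $J\ge2$ topics, a set $\mathbb T$ of $K$ topic words, each belonging to one topic, and a finite dictionary $\Theta$ of non-topic words. The training set has $n$ sentences. Sentence $i$ consists of a topic word $t_i$, whose topic is the label $y_i$, and $m\ge1$ words of $\Theta$, possibly repeated. Let $\Psi_t=\{i:t_i=t\}$. Let $\mathcal E$ be the set of pairs $(t,w)\in\mathbb T\times\Theta$ that share a training sentence.

**Attention Model** A word $w$ has an embedding $v_w$, a key $\kappa_w$ and a score $s_w=q\cdot\kappa_w$, where $q$ is the query. The attention weights of a sentence are the softmax of its $m+1$ scores. Write $a_{iw}$ for the total weight of $w$ in sentence $i$, and set
$$x_i=\sum_w a_{iw}v_w,\qquad \lambda_i=1-a_{it_i}.$$
We call $\lambda_i$ the *leak* of the sentence. The logits are $f(x_i)$, where
$$f(x)=W_L\,\phi(W_{L-1}\cdots\phi(W_1x)),\qquad \phi(z)=\max(z,\beta z),\quad 0\le\beta\le1 .$$
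The case $L=1$ is the linear classifier, for which we put $\beta=1$. Let $\ell_i$ be the cross-entropy loss of sentence $i$, and $\mathcal L=\frac1n\sum_i\ell_i$.

All embeddings and keys are trained. The query may be fixed or trained. Any subset of the layers may be trained, and **$k$ denotes one plus the number of trained layers**.

**Problem Statement** Like Lu et al., we work in continuous time. The trained parameters $\theta$ follow $\dot\theta=-\nabla\mathcal L$, and we ask where attention goes as $\tau\to\infty$, and how fast.

At a zero pre-activation, back-propagation may use any slope in $[\beta,1]$, and each sentence may use any convex combination of the resulting gradients. This differential inclusion is upper semicontinuous with nonempty compact convex values, so it has absolutely continuous local solutions (Aubin and Cellina, 1984, Chapter 2). Eq (4) below makes them global. Our theorems hold for every solution.

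## 4 Theoretical Analysis

Let $h_i=-\nabla_{x_i}\ell_i$ and $G_w=\frac1n\sum_i a_{iw}(v_w-x_i)\cdot h_i$. The attention block evolves by
$$\dot v_w=\frac1n\sum_i a_{iw}h_i,\qquad \dot\kappa_w=G_wq,\qquad \dot q=\sum_wG_w\kappa_w\ \text{ (if $q$ is trained)}. \tag{1}$$
The score gradients can be written exactly as transfers between words.

**Lemma 1.** *For $(t,w)\in\mathbb T\times\Theta$, let $F_{tw}=\frac1n\sum_{i\in\Psi_t}a_{iw}(x_i-v_w)\cdot h_i$. Then $G_t=\sum_{w}F_{tw}$ and $G_w=-\sum_tF_{tw}$.*

In place of frozen words, we use a condition on the data and the initialization. Here $C$ is a sufficiently large constant that depends only on $L$.

**Assumption 1.** *Each topic word occurs in at least $\pi n$ sentences, and each non-topic word in at most $\epsilon n$. Initially, $\sum_w(\|v_w\|^2+\|\kappa_w\|^2)\le\epsilon^2$. Moreover, $\epsilon\le M^{-C}$, where*
$$M\ge\max\{10,\ m,\ J,\ 1/\pi,\ \log n,\ \|q(0)\|,\ 1/\|q(0)\|,\ \|W_1(0)\|_F,\dots,\|W_L(0)\|_F\}.$$

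No independence, symmetry or balance between topics is required. A ReLU classifier can be inactive from the start, so the general statement also needs training to make some progress.

**Assumption 2.** *At time $\tau=M$, the loss is at most $\pi/4$.*

This threshold does not depend on $n$. Theorem 3 will derive Assumption 2 from the initialization for several classifiers.

We first describe the scores. Put $\Phi(s)=s+(e^s-1)/m$. In our notation, the SEN relationship of Lu et al. reads $\Phi(s_t)=\frac12\|q\|^2\|v_t\|^2$. Let $s^*$, indexed by the words of the training set, be the unique solution of
$$\text{minimize }\|s\|^2\quad\text{subject to}\quad s_t-s_w\ge1\ \text{ for all }(t,w)\in\mathcal E. \tag{2}$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every topic word $t$.*

*(a) If the query is fixed, then $\big|\Phi(s_t)-\frac12\|q\|^2\|v_t\|^2\big|\le1/M$ for as long as $\mathcal L\ge e^{-M}$.*

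*(b) Whether the query is fixed or trained, every word $w$ of the training set, topic or not, satisfies*
$$\lim_{\tau\to\infty}\frac{s_w}{\log\|v_t\|}=2s_w^*. \tag{3}$$

The limit does not depend on the classifier, the word frequencies or the training of the query. The SEN relationship with frozen words predicts the limits $2$ for topic words and $0$ for the others. Neither value ever occurs.

**Corollary 1.** *We have $0<s_t^*<1$ for topic words and $-1<s_w^*<0$ for non-topic words. Hence, in the setting of Theorem 1, every non-topic score in the training set tends to $-\infty$, and $\Phi(s_t)/\|v_t\|^2\to0$. If $t$ co-occurs with $N_t$ distinct non-topic words, then $s^*_t\ge1-K/N_t$. If all topic words co-occur with the same $N$ non-topic words, then $s_t^*=N/(N+K)$ and $s_w^*=-K/(N+K)$.*

So the identity behind the earlier convergence argument eventually fails. Our main theorem shows that convergence itself holds, and in much greater generality.

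**Theorem 2.** *Under Assumptions 1 and 2, the following hold.*

*(a) Take any sentence made of a topic word and $m$ words of $\Theta$, whether or not it is in the training set. The weight of its topic word tends to $1$ and its loss tends to $0$.*

*(b) Every non-topic embedding converges, and its norm never exceeds $1/M$.*

*(c) As $\tau\to\infty$, for every topic word $t$,*
$$\mathcal L\asymp\frac1{\tau(\log\tau)^{2-2/k}},\qquad \|v_t\|\asymp(\log\tau)^{1/k},$$
$$\max_i\lambda_i\asymp\begin{cases}(\log\tau)^{-2/k}&\text{if $q$ is fixed,}\\ (\log\tau)^{-2/k}/\log\log\tau&\text{if $q$ is trained.}\end{cases}$$

Here $\asymp$ means that the ratio is eventually between two positive constants, which may depend on the data and the trajectory.

We next remove Assumption 2. Suppose $\beta>0$ and each $W_l(0)$ has full row rank, with smallest singular value $\sigma_l$. Define
$$\Lambda=\beta^{L-1}\prod_{l}\frac{\sigma_l}2,\qquad \Delta=\frac{48\,m\log J}{\pi^2\Lambda}.$$

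**Theorem 3.** *Let Assumption 1 hold with $M\ge\max\{\Delta^2,1/\sigma_1,\dots,1/\sigma_L\}$. Let the query be fixed, or trained with $\Delta(\|q(0)\|+\Delta)\le\frac12$. Then Assumption 2 holds for each of the following classifiers:*

*(a) a linear classifier, fixed or trained;*

*(b) a deep linear network with all layers trained and $W_l(0)W_l(0)^T=\sigma_l^2I$;*

*(c) a two-layer leaky ReLU network with any of its layers trained, provided that $J=2$, or $W_2$ is fixed, or $\Delta\le\sigma_2/2$.*

The upper bounds on $\Delta$ can always be met by scaling up $W_L(0)$. In case (a), full row rank is exactly the linear independence condition of Lu et al. Their random data also satisfy our condition on word frequencies.

**Corollary 2.** *Draw $n$ sentences independently, with each topic word having probability at least $2\pi$ and the non-topic words uniform on $\Theta$. Fix $m$, $J$, $\pi$, and an initial query and classifier as in Theorem 3. Suppose $|\Theta|\ge(\log n)^{C+1}$ and the initial embeddings and keys have total norm at most $(\log n)^{-C}$. Then all conclusions of Theorems 1 and 2 hold with probability tending to $1$ as $n\to\infty$.*

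Lu et al. also experimented with a two-layer ReLU classifier that has biases. For that architecture, the anticipated theorem is false in general.

**Proposition 1.** *For every large even $n$, there are a training set and a trajectory with a two-layer ReLU classifier with biases such that Assumptions 1 and 2 hold and $\mathcal L\to0$, but the leak stays bounded away from $0$ in half of the sentences.*

## 5 Comparison with the Reported Experiments

We ran no new experiments, and we do not claim that the datasets of Lu et al. meet our unoptimized bound on $\epsilon$. Two of their observations nevertheless have counterparts in our results.

**Classifier capacity and the strength of attention.** They found that lower-capacity classifiers produce sharper attention. By Theorem 2, with a fixed query the leak has order $(\log\frac1{\mathcal L})^{-2/k}$. The exponent is $2$ for a fixed linear classifier, $1$ for a trained one, and $2/3$ for a trained bias-free two-layer network.

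**The accuracy of the SEN curves.** Their synthetic curves follow the SEN relationship closely, which agrees with Theorem 1(a). Their data have $K=8$ and typically $N_t>1000$. By Corollary 1, the limit in Eq (3) for a topic word is then within one percent of $2$, so the discrepancy would be hard to see.

## 6 Conclusion

We proved that attention converges to the topic words when no word is frozen, for trainable and nonlinear classifiers and with a fixed or trained query. The number of trained layers sets the speed of convergence, and word co-occurrence alone sets the limiting ratios of the scores. Biases can prevent convergence even when the loss vanishes.

Our results concern gradient flow rather than finite step sizes. For classifiers outside Theorem 3, including plain ReLU networks, they remain conditional on Assumption 2.

## References

- S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
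- J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.
- S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. COLT, 2019.
- Y. Li, Y. Huang, M. E. Ildiz, A. S. Rawat and S. Oymak. Mechanics of next token prediction with self-attention. AISTATS, 2024.
- H. Lu, Y. Mao and A. Nayak. On the dynamics of training attention models. ICLR, 2021. arXiv:2011.10036.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
- H. Sheen, S. Chen, T. Wang and H. Zhou. Implicit regularization of gradient flow on one-layer softmax attention. arXiv:2403.08699, 2024.
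- D. A. Tarzanagh, Y. Li, X. Zhang and S. Oymak. Max-margin token selection in attention mechanism. NeurIPS, 2023.
- Y. Tian, Y. Wang, Z. Zhang, B. Chen and S. Du. JoMA: demystifying multilayer transformers via joint dynamics of MLP and attention. ICLR, 2024.
- A. Varre, M. Rofin and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.
- R. Vashisht and H. G. Ramaswamy. Faster query-key learning sharpens attention in self-attention models. arXiv:2608.06776, 2026.
- B. Vasudeva, P. Deora and C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738, 2024.
- D. Wu, A. Shevchenko, S. Oymak and M. Mondelli. Attention with trained embeddings provably selects important tokens. arXiv:2505.17282, 2025.
- H. Yang, B. Kailkhura, Z. Wang and Y. Liang. Training dynamics of transformers to recognize word co-occurrence via gradient flow analysis. arXiv:2410.09605, 2024.

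## A Preliminary estimates

Call a quantity *moderate* if its size is at most $M^{O(1)}$, and *negligible* if it is at most $\epsilon M^{O(1)}$. The exponents depend only on $L$, and only finitely many of them occur. Since $C$ is chosen last, any negligible quantity below is smaller than the reciprocal of any moderate one. Differential relations hold for almost every time.

**Proof of Lemma 1.** The formula for $G_w$ is its definition. The formula for $G_t$ follows from $\sum_wa_{iw}(v_w-x_i)=0$, where the sum runs over all words. ∎

**Notation.** Let $p_i$ be the predicted distribution, $z_i=\mathbf e_{y_i}-p_i$ and $r_i=1-p_{iy_i}=1-e^{-\ell_i}$. Let $B_i$ be the Jacobian of $f$ used at $x_i$, so that $h_i=B_i^Tz_i$. The *margins* are $\mu_{ij}=f_{y_i}(x_i)-f_j(x_i)$ for $j\ne y_i$. Write
$$x_i=(1-\lambda_i)v_{t_i}+\lambda_iu_i,$$
where $u_i$ is a convex combination of non-topic embeddings. Finally, set
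$$R^2=\sum_w\|v_w\|^2+\sum_{l\text{ trained}}\|W_l\|_F^2,\qquad \nu_i=x_i\cdot h_i,\qquad\nu=\frac1n\sum_i\nu_i,\qquad I(\tau)=\int_0^\tau\max_i\|h_i\|.$$

**Energy and homogeneity.** An absolutely continuous function has derivative zero almost everywhere on its zero set. The chain rule therefore holds along the trajectory for any choice of slopes at zero. With the Cauchy–Schwarz inequality, this gives
$$\dot{\mathcal L}=-\|\dot\theta\|^2,\qquad\|\theta(\tau)-\theta(0)\|\le\sqrt{\tau\mathcal L(0)}. \tag{4}$$
Since $\phi'(z)z=\phi(z)$, Euler's identity holds in $x$ and in each layer. So $\sum_w\|v_w\|^2$ and each trained $\|W_l\|_F^2$ have derivative $2\nu$, and
$$\nu_i=\sum_{j\ne y_i}p_{ij}\mu_{ij},\qquad R\dot R=k\nu. \tag{5}$$
Put $A=2M^L$. Each margin is $AR^{k-1}$-Lipschitz in $x$, and $\|x_i\|\le R$. Hence
$$|\mu_{ij}|\le AR^k,\qquad\|h_i\|\le AR^{k-1}r_i,\qquad\mathcal L\ge\tfrac12e^{-AR^k}. \tag{6}$$

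Changing all margins by at most $\zeta$ changes $\ell_i=\log(1+\sum_je^{-\mu_{ij}})$ by a factor of at most $e^\zeta$. The initial margins are negligible, so $\mathcal L(0)\le2\log J$. By Eqs (4) and (6), $R$, $I$ and the keys are moderate on $[0,M]$.

**The trained query.** If $q$ is trained, Eq (1) shows that $qq^T-\sum_w\kappa_w\kappa_w^T$ is constant. Take its trace, and then its trace on the orthogonal complement of the current $q$. This gives
$$\|q\|^2\ge\frac1{4M^2}+\sum_w\|\kappa_w\|^2,\qquad\sum_w\|\kappa_w^\perp\|^2\le\epsilon^2, \tag{7}$$
where $\kappa_w^\perp$ is the component orthogonal to $q$. The vector $b=s/\|q\|$ satisfies
$$\dot b=\|q\|\,G+EG/\|q\|, \tag{8}$$
where $E$ is the Gram matrix of the $\kappa_w^\perp$, so $\|E\|\le\epsilon^2$. For a fixed query, Eq (8) holds with $E=0$. In both cases $\|q\|\ge1/(2M)$.

**Lemma 2.** *Suppose Assumption 1 holds and $R$ and $I$ are moderate on $[0,\tau']$. On this interval:*

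1. *$\|q\|$ is moderate, and $v_w,\kappa_w,s_w$ are negligible for $w\in\Theta$;*
2. *$x_i-x_{i'}$ is negligible when $t_i=t_{i'}$, and $\max_i\ell_i\le\frac3{2\pi}\mathcal L$;*
3. *for a fixed query, $\Phi(s_t)-\frac12\|q\|^2\|v_t\|^2$ is negligible.*

**Proof.** Let $Z_i$ be the softmax normalizer of sentence $i$. For a trained query,
$$\frac{d}{d\tau}\|q\|^2=\frac2n\sum_{i,w}a_{iw}(s_w-\log Z_i)(v_w-x_i)\cdot h_i\le4R\log(m+1)\,\dot I,$$
because $\sum_wa_{iw}|s_w-\log Z_i|$ is the entropy of a distribution on $m+1$ positions. So $\|q\|$ is moderate. For $w\in\Theta$, Eq (1) gives $\|\dot v_w\|\le\epsilon\dot I$ and $\|\dot\kappa_w\|\le2\epsilon R\|q\|\dot I$. This proves claim 1.

Put $\lambda^0_t=m/(m+e^{s_t})$. By claim 1, $\lambda_i/\lambda_t^0-1$ and $u_i$ are negligible for $i\in\Psi_t$, and hence so is $x_i-(1-\lambda_t^0)v_t$. The losses within $\Psi_t$ therefore differ by a factor of at most $3/2$. Since $|\Psi_t|\ge\pi n$, claim 2 follows.

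Finally, $\Phi'(s_t)=1/\lambda^0_t$ and $v_t-x_i=\lambda_i(v_t-u_i)$. For a fixed query,
$$\frac d{d\tau}\Big(\Phi(s_t)-\tfrac12\|q\|^2\|v_t\|^2\Big)=\frac{\|q\|^2}n\sum_{i\in\Psi_t}a_{it}\Big(\frac{\lambda_i}{\lambda^0_t}(v_t-u_i)-v_t\Big)\cdot h_i .$$
This is bounded by a negligible multiple of $\dot I$, and the initial value is negligible. ∎

Let $\psi(z)=-\log(e^z-1)$. For $0<z\le\frac12$, we have $\psi(z)\ge0.4$ and $\log\frac1z-1\le\psi(z)\le\log\frac1z$.

**Lemma 3.** *Suppose $\max_i\ell_i\le\omega\mathcal L\le\frac12$ on an interval, for a constant $\omega$. On that interval, all margins are at least $\psi(\omega\mathcal L)$, we have $\nu\ge0.3\,\mathcal L$, and $\psi(\omega\mathcal L)/R^k$ is non-decreasing.*

**Proof.** Put $\bar\ell=\omega\mathcal L$. The margin bound follows from $e^{-\mu_{ij}}\le e^{\ell_i}-1$. By concavity, $r_i\ge\ell_i(1-e^{-\bar\ell})/\bar\ell$. Eq (5) then gives
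$$\nu\ge(1-e^{-\bar\ell})\psi(\bar\ell)/\omega\ge0.3\,\mathcal L .$$
Also $-\dot{\mathcal L}\ge\dot R^2=k\nu\dot R/R$, with $\dot R>0$. Therefore
$$\frac d{d\tau}\psi(\bar\ell)=\frac{-\omega\dot{\mathcal L}}{1-e^{-\bar\ell}}\ge k\,\psi(\bar\ell)\frac{\dot R}R .\qquad∎$$

## B Proofs of Theorems 1 and 2

**Step 1: a margin bound for all later times.** Set
$$\gamma=0.4/R(M)^k,\qquad c=\gamma/(3A).$$
By Lemma 2 and Assumption 2, Lemma 3 applies at time $M$ with $\omega=2/\pi$. In particular $AR(M)^k\ge0.4$. So $1/R(M)$, $1/\gamma$ and $1/c$ are moderate.

Let $H\ge2M$ be a power of $M$ whose exponent is large and depends only on $L$. Let $T_1$ be the first time at which $\mathcal L=e^{-H}$. By Eq (6), we may assume $T_1>M$.

Consider an interval $[M,\tau']$, with $\tau'\le T_1$, on which $\max_i\ell_i\le\omega\mathcal L$. There, Lemma 3 gives
$$\gamma R^k\le\psi(\omega\mathcal L)\le H,\qquad \dot I\le AR^{k-1}\omega\mathcal L\le4\omega AR^k\dot R .$$
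So $R$ and $I$ are moderate, uniformly in $\tau'$. Lemma 2 then improves the hypothesis to $\max_i\ell_i\le\frac34\omega\mathcal L$. By continuity, the hypothesis persists up to $T_1$.

The time $T_1$ is finite, since otherwise $\nu\ge0.3e^{-H}$ would make $R$ unbounded. Thus Lemma 2 applies on $[0,T_1]$, which proves **Theorem 1(a)**.

After $T_1$, apply Lemma 3 with $\omega=n$. Its hypothesis holds because $\ell_i\le n\mathcal L\le e^{-H/2}$. At $T_1$ we have $\psi(n\mathcal L)\ge H/3\ge\gamma R^k/3$. Combining the two intervals with Eqs (5) and (6), we get for all $\tau\ge M$
$$\mu_{ij}\ge cAR^k,\qquad cAR^kr_i\le\nu_i\le AR^kr_i,\qquad cR\|h_i\|\le\nu_i,\qquad\|x_i\|\ge cR. \tag{9}$$

After time $M$, $R$ is increasing. It tends to infinity, since otherwise Eq (6) would bound $\nu\ge0.3\mathcal L$ away from zero. Hence $\mathcal L\to0$.

Put $R_1=R(T_1)$. Eq (6) gives $AR_1^k\ge H-1$. By the choice of $H$, we may therefore make $R_1$ exceed any moderate bound that does not involve $H$.

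**Step 2: the direction of the transfers.** Consider a time $\tau\ge M$ at which
$$\|v_w\|\le cR/3\quad\text{for all }w\in\Theta. \tag{10}$$
By Lemma 2, this holds on $[M,T_1]$. Eq (9) gives $|v_w\cdot h_i|\le\nu_i/3$ for $w\in\Theta$. Since $a_{it}v_t=x_i-\lambda_iu_i$ for $i\in\Psi_t$, we obtain
$$F_{tw}\in\big[\tfrac23,\tfrac43\big]\cdot\frac1n\sum_{i\in\Psi_t}a_{iw}\nu_i,\qquad v_t\cdot\dot v_t\in\big[\tfrac23,\tfrac43\big]\cdot\frac1n\sum_{i\in\Psi_t}\nu_i. \tag{11}$$
In particular, $G_t\ge0\ge G_w$. Also $(1-\lambda_i)\|v_{t_i}\|\ge2cR/3$, so
$$2cR/3\le\|v_t\|\le R,\qquad1-\lambda_i\ge2c/3. \tag{12}$$

For $e=(t,w)\in\mathcal E$, write $\delta_e=\kappa_t-\kappa_w$ and $g_e=q\cdot\delta_e=s_t-s_w$. We claim that from $T_1$ on, as long as Eq (10) holds,
$$\dot g_{tw}\ge\|q\|^2(G_t-G_w)\quad\text{and}\quad\|q\|\text{ is non-decreasing}. \tag{13}$$
For a fixed query this is immediate. Suppose that $q$ is trained, and let $Q\ge1$ be a moderate bound for $\|q\|$ on $[0,T_1]$.

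We first show that $b_t(T_1)\ge1/Q$ for each topic word. Since $\|G\|\le2R\dot I$, the last term of Eq (8) has a negligible integral in norm over $[0,T_1]$. If $b_t(T_1)<1/Q$, then $G_t\ge0$ implies $b_t\le2/Q$ throughout $[M,T_1]$. On that interval $s_t\le2$, so $\lambda_i\ge1/10$ for $i\in\Psi_t$. Eq (11) then gives $G_t\ge v_t\cdot\dot v_t/20$. Integrating Eq (8),
$$b_t(T_1)\ge-\|\kappa_t(M)\|-1+\frac1{80M}\Big(\frac49c^2R_1^2-R(M)^2\Big).$$
On the right, only $R_1$ involves $H$. So the right side exceeds $1$ for a suitable $H$, which is a contradiction.

The non-topic keys are negligible at $T_1$. Hence each $\delta_e(T_1)$ has a component of at least $1/(2Q)$ along $q$. By Eq (7), its orthogonal component has norm at most $2\epsilon$. All inner products among $q$ and the $\delta_e$ are thus positive at $T_1$. Now
$$\dot q=\sum_eF_e\delta_e,\qquad\dot\delta_{tw}=(G_t-G_w)\,q. \tag{14}$$
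Under Eq (10), the derivative of each of these inner products is a non-negative combination of them. They therefore stay positive and do not decrease, and Eq (13) follows.

**Step 3: non-topic embeddings stay small.** Take $R_1\ge3/c$. Let $[T_1,T_2)$ be the maximal interval on which all non-topic embeddings have norm below $1/M$. Eq (10) holds there.

Fix $w\in\Theta$ and let $X(\tau)=-\int_{T_1}^\tau G_w$. By Eqs (1), (9) and (11),
$$\|\dot v_w\|\le\frac1{cR}\cdot\frac1n\sum_ia_{iw}\nu_i\le\frac{3\dot X}{2cR}. \tag{15}$$
Put $\eta=1/(4M^2)$. At time $T_1$, the ratio $a_{iw}/a_{it_i}$ is at most $3/(2c)$. By Eq (13), it has since been multiplied by at most $e^{-\eta X}$. As $a_{iw}\le a_{iw}/a_{it_i}$, Eqs (5) and (11) give
$$\dot X\le\frac2c\,e^{-\eta X}R\dot R .$$
Integrating, and using $\log(1+z)\le4z^{1/4}$,
$$X\le4M^2\log(1+R^2/c)\le P\sqrt R,\qquad P=16M^2c^{-1/4}.$$
Integration by parts now yields
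$$\int_{T_1}^\tau\frac{\dot X}R=\frac{X(\tau)}{R(\tau)}+\int_{T_1}^\tau\frac{X\dot R}{R^2}\le\frac{2P}{\sqrt{R_1}} .$$

By Eq (15), the path of $v_w$ on $[T_1,T_2)$ has length at most $3P/(c\sqrt{R_1})$. Our last requirement on $H$ is that this be at most $1/(2M)$. Since $v_w(T_1)$ is negligible, $T_2=\infty$. This proves **Theorem 2(b)**, and shows that Eqs (10)–(13) hold at all times after $T_1$.

For the rest of this appendix, $\tau$ is large, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the data and the trajectory.

**Step 4: the worst sentence receives enough gradient.** Put $S_t=\sum_{w:(t,w)\in\mathcal E}e^{-g_{tw}}$ and $S=\sum_tS_t$. By Eqs (11) and (12),
$$\max_{i\in\Psi_t}\lambda_i\asymp S_t,\qquad F_e\lesssim e^{-g_e}\nu. \tag{16}$$

Fix $t$, with topic $y$, and let $\mu_j(x)=f_y(x)-f_j(x)$ for $j\neq y$. Consider $x=(1-\lambda)v_t+\lambda u$ with $0\le\lambda\le1$ and $\|u\|\le cR/3$. Positive homogeneity and the Lipschitz bound give
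$$|\mu_j(x)-(1-\lambda)\mu_j(v_t)|\le\lambda cAR^k/3 .$$
Applied to a training sentence, this and Eq (9) show that $\mu_j(v_t)\ge\frac23cAR^k$. Hence, for every such $x$,
$$\big(1-\tfrac32\lambda\big)\mu_j(v_t)\le\mu_j(x)\le\big(1-\tfrac12\lambda\big)\mu_j(v_t). \tag{17}$$

Let $i^*$ have the largest leak in $\Psi_t$, and take $i\in\Psi_t$. If $\lambda_i\le\lambda_{i^*}/3$, then Eq (17) gives $\mu_{ij}\ge\mu_{i^*j}$ for all $j$. In that case $r_i\le r_{i^*}$, so $\nu_i\le\nu_{i^*}/c$ by Eq (9). Otherwise, $\lambda_{i^*}\nu_i\le3\lambda_i\nu_i$. Summing over both cases,
$$\lambda_{i^*}\sum_{i\in\Psi_t}\nu_i\le(3+n/c)\sum_{i\in\Psi_t}\lambda_i\nu_i .$$
By Eqs (11) and (16), this means $G_t\gtrsim S_t\,v_t\cdot\dot v_t$. Eq (13) then gives
$$\frac d{d\tau}\frac1{S_t}\ge\frac{\|q\|^2G_t}{S_t}\gtrsim\|q\|^2\frac d{d\tau}\|v_t\|^2. \tag{18}$$
In particular, $g_e\ge2\log R-O(1)$ for every $e\in\mathcal E$.

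**Step 5: the exact order of the leak.** We first show that a trained query satisfies $\|q\|^2\asymp\log R$. Eq (7) gives $\|\delta_e\|\le2\|q\|$, so $g_e\le2\|q\|^2$. This proves the lower bound.

For the upper bound, let $Y_e=\int_{T_1}^\tau\|q\|^2F_e$. Eq (13) and $g_e(T_1)>0$ give $Y_e\le g_e$. By Eq (16), $e^{Y_e}\dot Y_e\lesssim\|q\|^2R\dot R$. Since $\|q\|$ is non-decreasing, $e^{Y_e}\lesssim\|q\|^2R^2$. Moreover,
$$\frac d{d\tau}\|q\|^2=2\sum_eF_eg_e\le4\sum_e\dot Y_e .$$
Thus $\|q\|^2\lesssim\log R+\log\|q\|$, which proves the upper bound.

Define $\xi=\log R^2$ for a fixed query, and $\xi=\log(R^2\log R)$ for a trained one. In both cases,
$$e^\xi\asymp\|q\|^2R^2,\qquad\dot\xi\asymp\nu/R^2,\qquad\xi\sim2\log\|v_t\| .$$
Integrating Eq (18), with $\|v_t\|\asymp R$, gives $1/S_t\gtrsim e^\xi$. After subtracting a constant from $\xi$, and using Eq (16), we have
$$g_e\ge\xi,\qquad\|q\|^2F_e\lesssim e^{\xi-g_e}\dot\xi\qquad(e\in\mathcal E). \tag{19}$$
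In the other direction, Eq (14) gives $\dot g_e\lesssim\|q\|^2\sum_{e'}F_{e'}$, and the same bound holds for a fixed query. Hence
$$\frac d{d\tau}\frac1S\le\frac{\max_e\dot g_e}S\lesssim e^\xi\dot\xi .$$
We conclude that
$$\max_i\lambda_i\asymp S\asymp e^{-\xi},\qquad\min_eg_e=\xi+O(1). \tag{20}$$

**Step 6: the limiting scores.** Restrict $s$, $b$, $G$ and $E$ to the words of the training set. Eq (8) remains valid, because $G$ vanishes on the other words. Write $\hat s=s/\|s\|$ and $\hat s^*=s^*/\|s^*\|$.

By Eq (19), $s/\xi$ is feasible for Eq (2), so $\|s\|\ge\xi\|s^*\|$. By Lemma 1, $G\cdot s=\sum_eF_eg_e$ and $G\cdot s^*\ge\sum_eF_e$. Therefore
$$\frac d{d\tau}\big(\|b\|-b\cdot\hat s^*\big)=(\hat s-\hat s^*)\cdot\dot b\le\frac{\|q\|}{\xi\|s^*\|}\sum_eF_e(g_e-\xi)+\frac{2\|EG\|}{\|q\|}.$$
The first term is $O(\dot\xi/\xi)$, by Eq (19) and $ze^{-z}\le1$. The second is zero for a fixed query. For a trained query it is $O(\dot\xi/\|q\|^3)$, which is also $O(\dot\xi/\xi)$.

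Thus $\|b\|(1-\hat s\cdot\hat s^*)=O(\log\xi)$, while $\|b\|\gtrsim\sqrt\xi$. So $\hat s\to\hat s^*$. Some constraint in Eq (2) is tight at $s^*$, so $\min_eg_e/\|s\|\to1/\|s^*\|$. With Eq (20), this gives $s/\xi\to s^*$ and proves **Theorem 1(b)**.

**Step 7: rates in time.** Eqs (6) and (9) give $R^k\asymp\log(1/\mathcal L)$ and $\nu\asymp\mathcal LR^k$. Hence $\|\dot\theta\|\ge\dot R\asymp\mathcal LR^{k-1}$.

Conversely, the gradients of the embeddings and trained layers are $O(\mathcal LR^{k-1})$. Those of the keys and the query are $O(\|q\|\sum_eF_e)$, which is $O(\mathcal LR^{k-2})$ by Eqs (16) and (20). Eq (4) now gives
$$\frac d{d\tau}\frac1{\mathcal L}\asymp\Big(\log\frac1{\mathcal L}\Big)^{2-2/k}.$$
Integration yields $\tau\asymp\mathcal L^{-1}(\log\frac1{\mathcal L})^{2/k-2}$, and so $\log(1/\mathcal L)\sim\log\tau$. With Eqs (12) and (20), this proves **Theorem 2(c)**.

**Step 8: arbitrary sentences.** Appendix C shows, from Eq (2) alone, that $s_t^*>0>s_w^*$. So $s_t\asymp\xi$, while the non-topic scores of the training set tend to $-\infty$. A word outside the training set keeps its key, so its score is at most $\epsilon\|q\|=o(\xi)$. The leak of every sentence therefore tends to zero. By Eq (17), its margins tend to infinity. This proves **Theorem 2(a)**. ∎

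## C Proofs of the remaining results in Section 4

**Proof of Corollary 1.** The optimality conditions for Eq (2) give $s^*=\sum_{(t,w)\in\mathcal E}\alpha_{tw}(\mathbf e_t-\mathbf e_w)$, where $\alpha\ge0$ is supported on tight constraints. So $s_t^*\ge0\ge s_w^*$, and the entries sum to zero.

A word with a nonzero entry belongs to a pair with $\alpha_{tw}>0$. Both entries of that pair are nonzero, and their absolute values sum to $1$. Hence all entries have absolute value below $1$. Every word appears in some constraint, which now forces its entry to be nonzero. The two limits follow from Eq (3).

Each of the $N_t$ neighbours of $t$ has $|s_w^*|\ge1-s_t^*$. Thus $N_t(1-s_t^*)\le\sum_{t'\in\mathbb T}s_{t'}^*\le K$. In the last case, uniqueness and symmetry reduce Eq (2) to minimizing $Kz^2+N(1-z)^2$ over $z=s_t^*$. ∎

**Proof of Theorem 3.** Let $T_0=\Delta^2/(2\log J)\le M$. On $[0,T_0]$, Lemma 2 applies, and by Eq (4) the parameters move by at most $\Delta$.

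We first bound the attention on topic words. For a fixed query, Lemma 2 and the inequality $\Phi(s)\le s$ for $s\le0$ show that the negative part of $s_t$ is negligible. For a trained query, $|s_t|\le(\|q(0)\|+\Delta)(\epsilon+\Delta)\le0.6$. In both cases $a_{it_i}\ge1/(4m)$.

Next we show that every convex combination $B$ of the $B_i$ satisfies
$$\|B^Tz\|\ge\Lambda\|z\|\quad\text{whenever }z\perp\mathbf 1. \tag{21}$$
If $W_1$ is trained, then $W_1^T\dot W_1=\frac1n\sum_ih_ix_i^T=\sum_w\dot v_wv_w^T$. So $W_1^TW_1-\sum_wv_wv_w^T$ is constant, and $W_1^TW_1\succeq W_1(0)^TW_1(0)-\epsilon^2I$. Weyl's inequality gives $W_1W_1^T\succeq(\sigma_1^2-\epsilon^2)I$, which also holds if $W_1$ is fixed. This settles case (a).

In case (b), $W_{l+1}^T\dot W_{l+1}=\dot W_lW_l^T$, so $W_{l+1}^TW_{l+1}-W_lW_l^T$ is constant. The same argument gives $W_lW_l^T\succeq(\sigma_l^2-\epsilon^2)I$ by induction on $l$.

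In case (c), $B=W_2DW_1$, where $D$ is diagonal with entries in $[\beta,1]$. It suffices to show that $\|W_2^Tz\|\ge\sigma_2\|z\|/2$. This is clear if $W_2$ is fixed or $\Delta\le\sigma_2/2$. If $J=2$ and $W_2$ is trained, both $W_2^T\mathbf 1$ and $\|W_2\|_F^2-\sum_w\|v_w\|^2$ are constant. Hence $\|W_2^Tz\|^2\ge\sigma_2^2-\epsilon^2$ for a unit vector $z\perp\mathbf 1$. This proves Eq (21).

Now suppose $\mathcal L>\pi/4$ throughout $[0,T_0]$. At each time, some sentence $i$ has $\|z_i\|\ge1-e^{-\pi/4}\ge\pi/5$. Let $t=t_i$. By Lemma 2, $z_{i'}-z_i$ is negligible for all $i'\in\Psi_t$. Up to a negligible error,
$$\dot v_t=\Big(\frac1n\sum_{i'\in\Psi_t}a_{i't}\Big)B^Tz_i$$
for a convex combination $B$. The right side has norm at least $\pi^2\Lambda/(20m)$. Therefore
$$\|\dot v_t\|\ge\frac{\pi^2\Lambda}{24m}=\frac{2\log J}\Delta .$$
Eq (4) gives $\mathcal L(T_0)\le2\log J-T_0(2\log J/\Delta)^2=0$, a contradiction. ∎

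**Proof of Corollary 2.** Take $M=\log n$ and $\epsilon=M^{-C}$. For large $n$, $M$ exceeds all the fixed quantities. The bound on the topic word frequencies holds with probability tending to $1$, by the law of large numbers.

A given non-topic word lies in a given sentence with probability at most $m/|\Theta|$. Put $j=\lceil\epsilon n\rceil$. For large $n$, the probability that some non-topic word lies in $j$ or more sentences is at most
$$|\Theta|\Big(\frac{em}{\epsilon|\Theta|}\Big)^j\le\frac{em}\epsilon\,2^{1-j},$$
which tends to $0$. So Assumption 1 holds with probability tending to $1$, and Theorem 3 applies. ∎

**Proof of Proposition 1.** Take $m=1$ and two topics, $+$ and $-$, each with one topic word and $n/2\ge2$ sentences. Let all non-topic words be distinct. Embeddings and keys are scalars that start at zero, and $q=1$ is fixed. With one hidden unit, the difference of the two logits is
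$$u\max(\rho x+b_1,0)+b_2 .$$
Here $u$ and $b_2$ are the differences of the two output weights and of the two output biases. Start at $(u,\rho,b_1,b_2)=(3,1,1,0)$.

Take a solution in the invariant subspace where sentences of the same topic behave identically. Let $x_\pm$, $r_\pm$ and $D_\pm\in[0,1]$ be their contexts, error probabilities and ReLU slopes. Then
$$\dot\rho=\tfrac u2(r_+D_+x_+-r_-D_-x_-),\qquad\dot b_1=\tfrac u2(r_+D_+-r_-D_-),\qquad\dot b_2=r_+-r_- .$$
The quantity $u^2/2-\rho^2-b_1^2$ is conserved and equals $5/2$, so $u>1$ always.

For either topic, write $p=\pm v_t$, $p'=\pm v_w$, $g=s_t-s_w$, $a=1/(1+e^{-g})$ and $h=r_\pm D_\pm u\rho$. Eq (1) becomes
$$\dot p=\frac{ah}2,\qquad\dot p'=\frac{(1-a)h}n,\qquad\dot g=\Big(\frac12+\frac1n\Big)a(1-a)(p-p')h .$$
While $\rho>0$, these equations preserve $p\ge p'\ge0$ and $a\ge\frac12$. So $\pm x_\pm=ap+(1-a)p'$ is non-decreasing. It follows that $\dot\rho\ge0$, and these properties hold forever. They also give $\dot g\le p\dot p$, and hence
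$$g\le p^2/2\le2x_\pm^2 .$$

For $\tau>0$ we have $x_+>0>x_-$. The slope $D_-$ is nonzero only when $|x_-|\le b_1/\rho$. So $b_1$ never becomes negative, and $D_+=1$. For $\tau\ge1$ we have $\dot b_1\le\dot\rho/x_+(1)$, so $b_1/\rho$ is bounded. Since $x_-$ moves only when $|x_-|\le b_1/\rho$, it is bounded as well. Thus $g$ is bounded for the negative topic, and its leak stays away from zero.

Finally, $\dot p\ge r_+/4$ for the positive topic, and $\dot b_2=r_+-r_-$. Eq (4) therefore bounds $\int_0^\infty(r_+^2+r_-^2)$ by an absolute constant. As $\mathcal L$ is non-increasing, it tends to zero and falls below $1/8$ by a time independent of $n$. For large $n$, both assumptions hold with $\pi=\frac12$, $\epsilon=1/n$ and $M=\log n$. ∎
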